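# The Size of Problem-Independent Scenario Trees for Convex Multistage Stochastic Programs Without Complete Recourse

Claude

*Autonomous unpublished manuscript*

A scenario tree is usually built from the distribution of the random data alone. We ask how many scenarios such a tree needs in order to give, within $\epsilon$, the optimal value of every convex multistage program that has variables in fixed cubes, has 1-Lipschitz cost and constraint functions, and is strictly feasible with a fixed margin. No recourse condition and no regularity of the distribution are assumed. Suppose that stage $k=1,\dots,K$ has $d_k$ random variables and $n_k$ decision variables, and let $D=\sum_{k=1}^K d_k\prod_{l=1}^{k-1}(n_l+1)$. Some distributions require on the order of $\epsilon^{-D}$ scenarios. If $K\ge5$ or $n_1\ge7$, that many suffice for every distribution. In the remaining cases, $O(\epsilon^{-D-11/2})$ suffice. The exponent thus depends on the number of decision variables and grows exponentially with the horizon. Without random constraints it grows at most quadratically, for bounded stage dimensions. Without convexity, no polynomial bound holds.

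*Key words:* multistage stochastic program; scenario tree; induced constraints; Helly's theorem

*MSC2000 subject classification:* Primary: 90C15, 49M25; secondary: 52A35

---

**1. Introduction.** We study the size of discretizations of decision problems with stages $k=0,\dots,K$, where $K\ge2$. A deterministic decision $x_0$ is made first. At each later stage, a random vector $\xi_k\in\Xi_k=[0,1]^{d_k}$ is revealed and a decision $x_k$ follows. The decisions belong to $X_k=[-1,1]^{n_k}$, and all dimensions are positive. Let $\Xi=\Xi_1\times\dots\times\Xi_K$ and $X=X_0\times\dots\times X_K$. A *policy* is a Borel function $x:\Xi\to X$ whose component $x_k$ depends only on $\xi_1,\dots,\xi_k$. Given a Borel probability measure $P$ on $\Xi$, consider the problem

$$
\text{minimize }\ E^Pf_0(x(\xi),\xi)\ \text{ over policies }x\text{ with }\ f_1(x(\xi),\xi)\le0\quad P\text{-a.s.}\tag{$SP(P)$}
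$$

Its optimal value is denoted by $\operatorname{val}(P,f)$, where $f=(f_0,f_1)$. Several constraints can be combined by taking their maximum.

All distances are measured in the maximum norm $|\cdot|$. Fix $\sigma\in(0,1/4]$, and let $\mathcal C(P)$ be the class of pairs $f$ such that

(a) $f_0$ and $f_1$ are 1-Lipschitz on $X\times\Xi$ and convex in $x$;

(b) some policy satisfies $f_1\le-\sigma$ $P$-a.s.

This is a normalized version of the class of Rockafellar and Wets [14]. A decision that violates no constraint when it is made may still have no feasible continuation, so recourse need not be relatively complete.

A *tree* is a finitely supported probability measure $Q$ on $\Xi$. Its atoms are its *scenarios*, and their initial segments $(\xi_1,\dots,\xi_k)$ are its stage-$k$ *nodes*. Pennanen [10, Theorem 4.1] proved that, when $P$ is laminary in the sense of Rockafellar and Wets [13], suitable sequences of trees give convergent optimal values for strictly feasible convex problems. His conditions on the trees do not involve $f$, so one sequence serves the whole class. This suggests asking how large a tree must be to serve the whole class with a given accuracy. We call $Q$ *$\epsilon$-accurate* for $P$ if

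$$
|\operatorname{val}(Q,f)-\operatorname{val}(P,f)|\le\epsilon\qquad\forall f\in\mathcal C(P),
$$

and we write $\nu(P,\epsilon)$ for the smallest number of scenarios in such a tree.

The answer is governed by the number

$$
D=d_1+(n_1+1)d_2+(n_1+1)(n_2+1)d_3+\dots+(n_1+1)\cdots(n_{K-1}+1)d_K.
$$

We show that, if $K\ge5$ or $n_1\ge7$, then for all small $\epsilon$,

$$
c\,\epsilon^{-D}\le\sup_P\nu(P,\epsilon)\le C\,\epsilon^{-D}.\tag{1}
$$

Here and below, $c$ and $C$ denote positive constants that depend only on $K$, the dimensions and $\sigma$. The lower bound holds in all dimensions, already for laminary measures and linear programs with random right-hand sides. The upper bound requires nothing of $P$. For scalar data and decisions, $D=2^K-1$, although $\Xi$ has dimension $K$.

Earlier quantitative results mostly concern problems without induced constraints. Heitsch et al. [6] proved stability of linear programs under relatively complete recourse. Shapiro [15] estimated the sample sizes needed in conditional sampling for one given problem. The nested distance of Pflug and Pichler [11] controls optimal values uniformly over Lipschitz costs when the constraints are deterministic. The closest result to ours is that of Pflug and Pichler [12], who reach nested distance $\epsilon$ with $O(\epsilon^{-(d_1+\dots+d_K)})$ scenarios when the transition kernels are Lipschitz and can be quantized uniformly. We need no assumption on the kernels, and we show that Lipschitz kernels do not lower the worst-case order once random constraints are allowed.

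Without relatively complete recourse, Chen and Luedtke [4] studied the feasibility of sampled solutions of a given two-stage problem. Maggioni et al. [9] bounded violation probabilities for sampled trees in multistage robust problems with product uncertainty sets. We know of no earlier bound, upper or lower, on $\sup_P\nu(P,\epsilon)$.

Two of our tools are familiar. The use of Helly's theorem to isolate a few decisive constraints goes back to Levin [8] and underlies the scenario approach of Calafiore and Campi [3]. We apply it at each stage. Sampling combined with a union bound over a net is standard in sample average approximation; see [15]. The new points are that one tree of polynomial size captures the induced constraints of all problems at once, and that all of the configurations allowed by Helly's theorem can be needed.

Our bounds have two limitations. When $K\le4$ and $n_1\le6$, we determine the exponent in general only up to an additive $11/2$. Also, the upper bound is an existence result. It gives no efficient algorithm, and we do not claim that its trees satisfy the partition conditions of [10].

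In §2, we describe feasibility through a probability measure on a cube of dimension $D$. The upper bound is proved in §3. In §4, we prove the lower bound and show that convexity is essential.

**2. Reformulations.** We first encode the cost and the constraint in a single function, in a form suited to induction over the stages. For $k=1,\dots,K$, let

$$
\Xi^k=\Xi_k\times\dots\times\Xi_K,\qquad Y^k=X_k\times\dots\times X_{K-1}\times[-1,1].
$$

The last coordinate of $y\in Y^k$ is denoted by $u$. It represents the cost and is treated as the decision of stage $K$. Let $\mathcal H_k$ be the set of 1-Lipschitz functions on $Y^k\times\Xi^k$ that are convex in $y$. For $h\in\mathcal H_k$ and a probability measure $\mu$ on $\Xi^k$, define

$$
v(\mu,h)=\inf\{E^\mu u(\xi)\mid y\text{ is a policy and }h(y(\xi),\xi)\le0\ \ \mu\text{-a.s.}\}.
$$

This number belongs to $[-1,1]\cup\{+\infty\}$ and is nondecreasing in $h$.

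Fix Borel transition kernels for $\mu$. If $k<K$, let $\lambda$ be the law of $\xi_k$, and let $\mu_a$ be the law of the later variables given $\xi_k=a$. Fixing $x_k=x$ and $\xi_k=a$ in $h$ gives a function $h_{x,a}\in\mathcal H_{k+1}$. The dynamic programming equation (see, e.g., Evstigneev [5]) reads

$$
v(\mu,h)=\int v_a(\mu,h)\,\lambda(da),\qquad v_a(\mu,h):=\min_{x\in X_k}v(\mu_a,h_{x,a}),\tag{2}
$$

where the minimum is attained and is Borel in $a$.

To see this, start from the function that equals $u$ where $h\le0$ and $+\infty$ elsewhere. Alternately minimize over the last decision and integrate over the last observation. If a Borel function is lower semicontinuous (lsc) in a variable ranging over a compact set, its minimum over that variable is Borel and is attained by a Borel selection (Brown and Purves [2]). Together with Fatou's lemma, this shows that every function in the recursion is Borel, bounded below and lsc in the remaining decisions. The selections form an optimal policy, and (2) follows. The same argument shows that $(SP(P))$ has a solution whenever it is feasible.

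We say that measures $\mu$ and $q$ on $\Xi^k$ are *$\epsilon$-close* if

$$
v(q,h-\epsilon)\le v(\mu,h)+\epsilon\quad\text{and}\quad v(\mu,h-\epsilon)\le v(q,h)+\epsilon\qquad\forall h\in\mathcal H_k.
$$

This definition does not refer to strict feasibility, which may be lost after some decisions have been fixed.

**Lemma 2.1.** *If a tree $Q$ is $\epsilon$-close to $P$ and $\epsilon\le\sigma/2$, then $Q$ is $(5\epsilon/\sigma)$-accurate for $P$.*

*Proof.* Let $f\in\mathcal C(P)$. After adding a constant to $f_0$, we may assume that $|f_0|\le1$. Let $\phi_P(t)$ be the optimal value under the constraint $f_1\le t$. For fixed $x_0$ and $t$, the function

$$
h=\tfrac12\min_{x_K\in X_K}\max\{f_0-u,\ f_1-t\}
$$

belongs to $\mathcal H_1$. Choosing $x_K$ measurably, we get

$$
\inf_{x_0}v(P,h)=\phi_P(t),\qquad\inf_{x_0}v(Q,h-\epsilon)\ge\phi_Q(t+2\epsilon)-2\epsilon.
$$

Closeness therefore gives $\phi_Q(t+2\epsilon)\le\phi_P(t)+3\epsilon$, and the same holds with $P$ and $Q$ interchanged. Hence

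$$
\phi_P(2\epsilon)-3\epsilon\le\phi_Q(0)\le\phi_P(-2\epsilon)+3\epsilon.
$$

On $[-\sigma,\infty)$, the function $\phi_P$ is convex and takes values in $[-1,1]$. Thus

$$
\phi_P(0)-\phi_P(2\epsilon)\le\phi_P(-2\epsilon)-\phi_P(0)\le4\epsilon/\sigma.
$$

The claim follows because $3\le1/\sigma$. □

We now turn to feasibility. Define

$$
W_K=\Xi_K,\qquad W_k=\Xi_k\times(W_{k+1})^{n_k+1}\quad(k<K).
$$

Then $W_k$ is a cube of dimension $D_k$, where $D_K=d_K$ and $D_k=d_k+(n_k+1)D_{k+1}$. In particular, $D_1=D$.

An element $w=(a,w^0,\dots,w^{n_k})$ of $W_k$ will be called a *pattern* with *root* $a$. It is a rooted tree in which each node of stage $l$ carries a point of $\Xi_l$ and, if $l<K$, has children numbered $0,\dots,n_l$. Siblings may carry the same point. The paths from the root to the leaves give the *scenarios* of $w$. They belong to $\Xi^k$, and their number does not depend on $w$.

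For $h\in\mathcal H_K$, let $\Gamma(h,a)=\min_uh(u,a)$. For $k<K$ and $h\in\mathcal H_k$, let

$$
\Gamma(h,w)=\min_{x\in X_k}\ \max_{0\le j\le n_k}\Gamma(h_{x,a},w^j).
$$

Equivalently, one assigns a decision to each node of $w$ so as to minimize the largest value of $h$ along its scenarios. This description shows that $\Gamma(h,\cdot)$ is 1-Lipschitz and that $x\mapsto\Gamma(h_{x,a},w^j)$ is convex and continuous. It also shows that $\Gamma(h,w)\le0$ if some policy satisfies $h\le0$ at all scenarios of $w$.

Finally, define a probability measure $\hat\mu$ on $W_k$. If $k=K$, let $\hat\mu=\mu$. Otherwise, draw $a$ from $\lambda$, and then draw $w^0,\dots,w^{n_k}$ independently from $\hat\mu_a$, the measure on $W_{k+1}$ associated with $\mu_a$. Each scenario of a pattern drawn from $\hat\mu$ has law $\mu$.

**Lemma 2.2.** *Let $h\in\mathcal H_k$.*

(1) *We have $v(\mu,h)<\infty$ if and only if $\Gamma(h,\cdot)\le0$ $\hat\mu$-a.s.*

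(2) *If $k<K$ and $a\in\Xi_k$, then $v_a(\mu,h)<\infty$ if and only if $\Gamma(h,(a,w^0,\dots,w^{n_k}))\le0$ for all $w^0,\dots,w^{n_k}\in\operatorname{supp}\hat\mu_a$.*

*Proof.* For $k=K$, the first claim follows by measurable selection. Assume that it holds at stage $k+1$. By continuity of $\Gamma$, we have $v_a(\mu,h)<\infty$ if and only if the compact convex sets

$$
\{x\in X_k\mid\Gamma(h_{x,a},w')\le0\},\qquad w'\in\operatorname{supp}\hat\mu_a,
$$

have a common point. By Helly's theorem, this holds if and only if every $n_k+1$ of them have one. This is the second claim at stage $k$.

By continuity, the condition in the second claim is equivalent to its almost sure version under the product of $n_k+1$ copies of $\hat\mu_a$. The finite values of $v_a(\mu,h)$ are bounded, so the integral in (2) is finite exactly when its integrand is finite almost surely. This gives the first claim at stage $k$. □

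**3. Accurate trees.** Our trees have two parts. A sample of nodes carries almost all of the probability and approximates the expectations. A family of patterns carries the rest and enforces the induced constraints. To select both, we need a finite set of test functions. Let

$$
H_k=d_k+\dots+d_K+\tfrac12(n_k+\dots+n_{K-1}+1).
$$

**Lemma 3.1.** *For each $\epsilon\in(0,1]$, there is a finite set $\mathcal G\subset\mathcal H_k$ with $\log|\mathcal G|\le C\epsilon^{-H_k}$ such that, whenever $h\in\mathcal H_k$ vanishes somewhere, some $g\in\mathcal G$ satisfies $h-\epsilon\le g\le h$.*

*Proof.* Such functions satisfy $|h|\le2$. Let $\delta=\epsilon/6$. By Bronshtein [1], the convex 1-Lipschitz functions on $[-1,1]^m$ that are bounded by $2$ can be partitioned into at most $\exp(C\delta^{-m/2})$ sets of diameter at most $\delta$ in the supremum norm. We use this with $m=\dim Y^k$.

Take a $\delta$-dense grid in $\Xi^k$ with at most $C\delta^{-(d_k+\dots+d_K)}$ points. Classify the functions $h$ according to the sets that contain $h(\cdot,\xi)$ at the grid points. There are at most $\exp(C\delta^{-H_k})$ classes, and two functions in one class differ by at most $3\delta$. Choose one function from each class and subtract $3\delta$ from it. □

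The construction leads to the exponents

$$
\bar D_K=d_K,\qquad\bar D_k=\max\{D_k,\ H_k+2+\bar D_{k+1}\}\quad(k<K).
$$

**Lemma 3.2.** *Let $\mu$ be a probability measure on $\Xi^k$, let $S$ be a Borel set with $\mu(S)=1$, and let $\epsilon\in(0,1]$. There is a measure $q$ that is $\epsilon$-close to $\mu$ and is supported on at most $C\epsilon^{-\bar D_k}$ points of $S$.*

*Proof.* Let $k=K$. Partition $\Xi_K$ into $\lceil1/\epsilon\rceil^{d_K}$ cubes of side at most $\epsilon$. Move the mass of each cube of positive measure to a point of $S$ in that cube. If $h(u,a)\le0$, then $h(u,a')\le\epsilon$ for all $a'$ in the same cube. This gives both inequalities in the definition of closeness.

Now let $k<K$, and assume the claim at stage $k+1$. It suffices to construct, for $\epsilon\le1/4$, a measure that is $4\epsilon$-close to $\mu$. Take $\mathcal G$ from Lemma 3.1, and let

$$
\mathcal G^*=\{g\in\mathcal G\cup(\mathcal G-2\epsilon)\mid v(\mu,g)<\infty\}.
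$$

Fix a feasible policy for each $g\in\mathcal G^*$. After removing a null set from $S$, we may assume that these finitely many policies are feasible at every point of $S$. Then

$$
v(q,g)<\infty\quad\text{for all }g\in\mathcal G^*\text{ and all }q\text{ carried by }S.\tag{3}
$$

*Step 1: The sampled nodes.* For $\lambda$-a.e. $a$, the section $S_a$ has full $\mu_a$-measure, and $v_a(\mu,g)\in[-1,1]$ for all $g\in\mathcal G^*$. By Hoeffding's inequality [7], the mean of $M$ independent copies of a $[-1,1]$-valued variable deviates from its expectation by more than $\epsilon$ with probability at most $2e^{-M\epsilon^2/2}$. Take

$$
M=\lceil2\epsilon^{-2}\log(5|\mathcal G|)\rceil\le C\epsilon^{-H_k-2}.
$$

By (2) and a union bound, there are points $a_1,\dots,a_M$ with the two properties above such that

$$
\Big|\frac1M\sum_{i=1}^Mv_{a_i}(\mu,g)-v(\mu,g)\Big|\le\epsilon\qquad\forall g\in\mathcal G^*.\tag{4}
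$$

For each distinct point $a_i$, the induction hypothesis gives a measure $q_{a_i}$ that is $\epsilon$-close to $\mu_{a_i}$ and is supported on at most $C\epsilon^{-\bar D_{k+1}}$ points of $S_{a_i}$.

*Step 2: The patterns.* Almost every pattern $(a,w^0,\dots,w^{n_k})$ under $\hat\mu$ has all its scenarios in $S$ and satisfies $w^j\in\operatorname{supp}\hat\mu_a$ for all $j$. Partition $W_k$ into $\lceil1/\epsilon\rceil^{D_k}$ cubes of side at most $\epsilon$, and select one such pattern from each cube of positive $\hat\mu$-measure. Let $T$ be the set of scenarios of those selected patterns whose roots are not among the $a_i$.

*Step 3: The tree.* Let $U$ be the uniform distribution on $T$, and define

$$
q=\frac{1-\epsilon}{M}\sum_{i=1}^M\delta_{a_i}\otimes q_{a_i}+\epsilon U.
$$

If $T$ is empty, omit the last term and the factor $1-\epsilon$. The measure $q$ is carried by $S$, and its number of atoms is at most

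$$
CM\epsilon^{-\bar D_{k+1}}+C\epsilon^{-D_k}\le C\epsilon^{-\bar D_k}.
$$

Its conditional law at $a_i$ is $q_{a_i}$. Applying closeness to $h_{x,a_i}$ and minimizing over $x$ gives, for every $h\in\mathcal H_k$,

$$
v_{a_i}(q,h-\epsilon)\le v_{a_i}(\mu,h)+\epsilon,\qquad v_{a_i}(\mu,h-\epsilon)\le v_{a_i}(q,h)+\epsilon.\tag{5}
$$

Moreover, (2) gives

$$
\Big|v(q,h)-\frac1M\sum_{i=1}^Mv_{a_i}(q,h)\Big|\le2\epsilon\qquad\text{whenever }v(q,h)<\infty.\tag{6}
$$

*Step 4: Comparison.* Let $g\in\mathcal G$, and suppose first that $v(\mu,g)<\infty$. Then $v(q,g-\epsilon)<\infty$ by (3). Using (6), (5) and (4) in this order, we get

$$
v(q,g-\epsilon)\le v(\mu,g)+4\epsilon.\tag{7}
$$

Suppose next that $v(q,g)<\infty$, and let $w$ be a selected pattern. If its root is not among the $a_i$, then all its scenarios are atoms of $q$, so $\Gamma(g,w)\le0$. If its root is $a_i$, then $v_{a_i}(\mu,g-\epsilon)<\infty$ by (5), and Lemma 2.2(2) gives $\Gamma(g,w)\le\epsilon$.

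Since $\Gamma(g,\cdot)$ is 1-Lipschitz, it follows that $\Gamma(g,\cdot)\le2\epsilon$ $\hat\mu$-a.s. By Lemma 2.2(1), we have $g-2\epsilon\in\mathcal G^*$. Now (4), monotonicity, (5) and (6) give

$$
v(\mu,g-2\epsilon)\le v(q,g)+4\epsilon.\tag{8}
$$

Both (7) and (8) are trivial when the right-hand side is infinite, so they hold for all $g\in\mathcal G$.

Finally, let $h\in\mathcal H_k$. If $h$ vanishes somewhere, choose $g\in\mathcal G$ with $h-\epsilon\le g\le h$. By monotonicity, (7) and (8) imply the two inequalities of $4\epsilon$-closeness for $h$. If $h>0$ everywhere, their right-hand sides are infinite. If $h<0$ everywhere, all the values involved equal $-1$. □

It remains to see which term dominates in the recursion for $\bar D_1$.

**Lemma 3.3.** *We have $D\le\bar D_1\le D+11/2$. If $K\ge5$ or $n_1\ge7$, then $\bar D_1=D$.*

*Proof.* Let $\Delta_l=D_l-D_{l+1}-H_l-2$. Unrolling the recursion gives

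$$
\bar D_1=D-\min_{1\le k\le K}\sum_{l=1}^{k-1}\Delta_l,
$$

where the empty sum is zero. By the definitions,

$$
\Delta_l=(n_l-1)\big(D_{l+1}-\tfrac12\big)+\Big[D_{l+1}-\sum_{i=l+1}^Kd_i-\frac12\sum_{i=l+1}^{K-1}n_i\Big]-3.
$$

Raising one of the dimensions in the bracket by one raises $D_{l+1}$ by at least one. The bracket is therefore smallest when all these dimensions equal one. With $j=K-l$, this yields

$$
\Delta_l\ge(n_l-1)\big(2^j-\tfrac32\big)+b_j,\qquad b_j:=2^j-\frac{3j+7}{2}.
$$

The sequence $b_j$ is increasing and begins with $-3,\,-5/2,\,0,\,13/2$. Hence every sum of distinct $\Delta_l$ is at least $-11/2$.

If $K\ge5$, or if $K\ge3$ and $n_1\ge7$, then $\Delta_1\ge13/2$, and all the partial sums are nonnegative. If $K=2$ and $n_1\ge7$, the only term is $\Delta_1\ge0$. □

Lemmas 2.1, 3.2 and 3.3 together give our upper bound.

**Theorem 3.1.** *For every probability measure $P$ on $\Xi$ and every $\epsilon\in(0,1]$, there is an $\epsilon$-accurate tree with at most $C\epsilon^{-\bar D_1}$ scenarios, all of them in $\operatorname{supp}P$. Here $\bar D_1\le D+11/2$, and $\bar D_1=D$ if $K\ge5$ or $n_1\ge7$.*

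In particular, any tree, however large, can be reduced to this size by deleting scenarios and changing probabilities. Since accuracy holds over a whole class of costs, it also controls the initial decisions.

**Corollary 3.1.** *Let $Q$ be $\epsilon$-accurate for $P$, let $f\in\mathcal C(P)$, and let $z$ solve $(SP(Q))$. Then $(SP(P))$ has a feasible $3\epsilon$-optimal policy $x$ with $|x_0-z_0|\le3\epsilon$.*

*Proof.* The pair $f'=(\frac12(f_0+|x_0-z_0|),f_1)$ belongs to $\mathcal C(P)$. An optimal policy $x$ for $f'$ under $P$ satisfies

$$
E^Pf_0+|x_0-z_0|\le2\operatorname{val}(Q,f')+2\epsilon\le\operatorname{val}(Q,f)+2\epsilon\le\operatorname{val}(P,f)+3\epsilon.
$$

Since $E^Pf_0\ge\operatorname{val}(P,f)$, both claims follow. □

**Remark 3.1.** Each of the two parts of the tree suffices for a subclass of problems.

(1) Suppose that there are no random constraints, say $f_1\equiv-1$. The functions $h$ needed in Lemma 2.1 are then nonpositive at $u=1$. This property passes to sections and to minorants, and it makes $v(\mu,h)$ finite for every $\mu$. For such functions, the proof of Lemma 3.2 works without Step 2. The resulting exponent is $d_K+\sum_{k=1}^{K-1}(H_k+2)$, which is $O(K^2)$ for bounded stage dimensions.

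(2) Suppose that $f_0$ depends only on $x_0$, as in worst-case problems in epigraph form. Omit Step 1, and let $Q$ be uniform on the scenarios of all selected patterns. By (3) and Step 4, finiteness of $v(P,h)$ implies that of $v(Q,h-\epsilon)$, and finiteness of $v(Q,h)$ implies that of $v(P,h-2\epsilon)$. Taking $h=\min_{x_K}f_1-t$ gives $\phi_Q(t+\epsilon)\le\phi_P(t)$ and $\phi_P(t+2\epsilon)\le\phi_Q(t)$. As in Lemma 2.1, it follows that $C\epsilon^{-D}$ scenarios suffice for this subclass in all dimensions.

**4. Lower bounds and the role of convexity.** We will use problems of a special form. Let $h(x_1,\dots,x_{K-1},\xi)$ be $L$-Lipschitz and convex in the decisions, with $|h|\le L/2$. Define

$$
r(P,h)=\inf_x\ P\text{-}\operatorname*{ess\,sup}_\xi\,h(x(\xi),\xi),
$$

where the infimum is over policies. Superscripts in parentheses will denote scalar coordinates. The pair

$$
f_0=x_0^{(1)},\qquad f_1=\tfrac12\big(h/L-x_0^{(1)}\big)
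$$

belongs to $\mathcal C(P)$, since $f_1\le-1/4$ when $x_0^{(1)}=1$. Its optimal value is $r(P,h)/L$. Thus every $\epsilon$-accurate tree $Q$ satisfies

$$
|r(Q,h)-r(P,h)|\le L\epsilon.\tag{9}
$$

Let

$$
n=n_1+\dots+n_{K-1},\qquad m=\prod_{k=1}^{K-1}(n_k+1),\qquad\gamma=\frac1{2n+2},\qquad L=4n+8.
$$

The intervals $I_j=[2j\gamma,(2j+1)\gamma]$, $j=0,\dots,n$, are at distance at least $\gamma$ from each other and from the point $1$. Let $B\subset W_1$ consist of the patterns in which every child numbered $j$ carries a point with first coordinate in $I_j$. This is a $D$-dimensional box with sides of length at least $\gamma$.

A stage-$k$ node of a pattern $z\in B$ has an address $\mathbf i=(j_1,\dots,j_{k-1})$ and a history $z[\mathbf i]\in\Xi_1\times\dots\times\Xi_k$. Histories with different addresses of the same length are at distance at least $\gamma$. For a full address $\mathbf j=(j_1,\dots,j_{K-1})$, the scenario $z[\mathbf j]$ belongs to

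$$
B_{\mathbf j}=\{\xi\in\Xi\mid\xi_{k+1}^{(1)}\in I_{j_k}\text{ for }k=1,\dots,K-1\}.
$$

These sets are also at mutual distance at least $\gamma$.

Let $Z\subset B$ be a finite or countable set of patterns with distinct roots. Let $P_Z$ be any probability measure that is carried by the scenarios of these patterns and gives positive mass to each of them. Under $P_Z$, observing $\xi_1$ reveals the pattern.

In the next two lemmas, $Q$ is an arbitrary $\epsilon$-accurate tree for $P_Z$, and $\eta:=2mL\epsilon<\gamma/2$. A stage-1 node of $Q$ is said to *represent* $z\in Z$ if, for every full address $\mathbf j$, some scenario of $Q$ through that node is within $\eta$ of $z[\mathbf j]$.

**Lemma 4.1.** *Every $z\in Z$ is represented by a stage-1 node of $Q$.*

*Proof.* Define linear functions on $\mathbb R^{n_k}$ by $\ell_{k,j}(x)=x^{(j)}$ for $j=1,\dots,n_k$ and $\ell_{k,0}(x)=-\sum_jx^{(j)}$. They sum to zero, and any $n_k+1$ numbers that sum to zero are their values at some point. Let

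$$
h(x,\xi)=\max_{\mathbf j}\Big\{\sum_{k=1}^{K-1}\ell_{k,j_k}(x_k)-|\xi-z[\mathbf j]|\Big\}.
$$

This function is convex in $x$, $(n+1)$-Lipschitz and bounded by $n+1$, so (9) applies.

Given any policy, descend through $z$, choosing at stage $k$ a child $j_k$ with $\ell_{k,j_k}(x_k)\ge0$. The descent ends at an atom of $P_Z$ where $h\ge0$. Hence $r(P_Z,h)\ge0$, and so $r(Q,h)\ge-L\epsilon$.

Say that a stage-$k$ node of $Q$ is *near* the address $\mathbf i$ if it is within $\eta$ of $z[\mathbf i]$. Since $2\eta<\gamma$, it is near at most one address. Say that it *covers* $\mathbf i$ if it is near $\mathbf i$ and either $k=K$ or, for every $j=0,\dots,n_k$, one of its children covers $(\mathbf i,j)$. A stage-1 node that covers the empty address represents $z$. Suppose that no such node exists. We construct a policy on $Q$ that contradicts $r(Q,h)\ge-L\epsilon$.

Let $t=2L\epsilon$ and $t_k=t\prod_{l=1}^{k-1}(n_l+1)$. Then

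$$
\sum_{l=1}^{k-1}n_lt_l=t_k-t,\qquad t_K=\eta.\tag{10}
$$

Consider a stage-$k$ node of $Q$ with $k<K$. If it is near some $\mathbf i$ without covering it, choose $j^*$ such that none of its children covers $(\mathbf i,j^*)$. Define $x_k$ at this node by

$$
\ell_{k,j^*}(x_k)=n_kt_k,\qquad\ell_{k,j}(x_k)=-t_k\quad(j\ne j^*).
$$

At all other nodes, let $x_k=0$. These decisions belong to $X_k$, because $n_kt_k\le\eta<1$.

Fix a scenario $\xi$ of $Q$ and a full address $\mathbf j$. We claim that the corresponding term in the definition of $h$ is at most $-t$. If $|\xi-z[\mathbf j]|>\eta$, then by (10) the term is at most $(\eta-t)-\eta=-t$.

Otherwise, each node of $\xi$ is near the corresponding initial segment of $\mathbf j$. It covers that segment at stage $K$, but not at stage $1$. Let $k$ be the last stage at which it fails to cover. The next node of $\xi$ covers its segment, so $j_k\ne j^*$ and $\ell_{k,j_k}(x_k)=-t_k$. All later decisions along $\xi$ are zero. By (10), the term is at most $(t_k-t)-t_k=-t$.

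Thus $r(Q,h)\le-2L\epsilon$, a contradiction. □

A tree might try to save scenarios by letting one node represent many patterns. The next lemma rules this out.

**Lemma 4.2.** *If one stage-1 node of $Q$ represents both $z$ and $z'$, then $|z-z'|\le C_0\epsilon$, where $C_0=2L+4mL(1+1/\gamma)$.*

*Proof.* Fix a full address $\mathbf j$ and a scalar coordinate $\xi^{(s)}$ of $\xi$. The function

$$
h(x,\xi)=|x_1^{(1)}-\xi^{(s)}|-\gamma^{-1}\operatorname{dist}(\xi,B_{\mathbf j})
$$

is convex in $x$, $(2n+4)$-Lipschitz and bounded by $2n+4$, so (9) applies.

Under $P_Z$, after observing the root of a pattern $w\in Z$, choose $x_1^{(1)}=w[\mathbf j]^{(s)}$. Then $h=0$ at $w[\mathbf j]$. At the other scenarios of $w$, the first term is at most one and the distance is at least $\gamma$. Hence $r(P_Z,h)\le0$, and so $r(Q,h)\le L\epsilon$.

Let $\xi$ and $\xi'$ be scenarios of $Q$ through the given node that are within $\eta$ of $z[\mathbf j]$ and $z'[\mathbf j]$, respectively. They share the decision $x_1$, and both are within $\eta$ of $B_{\mathbf j}$. Therefore

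$$
|\xi^{(s)}-\xi'^{(s)}|\le2L\epsilon+2\eta/\gamma.
$$

Since $s$ was arbitrary, $|z[\mathbf j]-z'[\mathbf j]|\le2\eta+2L\epsilon+2\eta/\gamma=C_0\epsilon$. Every coordinate of a pattern occurs in one of its scenarios, so the claim follows. □

We can now prove the lower bound.

**Theorem 4.1.** *For every $K\ge2$ and all dimensions, there are $c,\epsilon_0>0$ with the following properties.*

(1) *For each $\epsilon\le\epsilon_0$, there is a finitely supported $P$ with $\nu(P,\epsilon)\ge c\,\epsilon^{-D}$.*

(2) *There is a single purely atomic $P$ with $\nu(P,\epsilon)\ge c\,\epsilon^{-D}$ for all $\epsilon\le\epsilon_0$.*

*Both claims remain true if accuracy is required only for linear programs in $\mathcal C(P)$ that have the objective $x_0^{(1)}$, a deterministic constraint matrix, and right-hand sides that are Lipschitz functions of $\xi$.*

*Proof.* Choose $\epsilon_0$ so that $2mL\epsilon_0<\gamma/2$. Suppose that $Z$ contains $N$ patterns whose mutual distances exceed $C_0\epsilon$. By Lemmas 4.1 and 4.2, every $\epsilon$-accurate tree for $P_Z$ has at least $N$ stage-1 nodes, and hence at least $N$ scenarios.

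The box $B$ contains a grid of at least $(\gamma/(2C_0\epsilon))^D$ points with spacing $2C_0\epsilon$. A small perturbation within $B$ makes their roots distinct and keeps their distances above $C_0\epsilon$. Taking these points as $Z$ proves the first claim.

For the second, let $Z$ be a countable dense subset of $B$ with distinct roots. Such a set is obtained by choosing points successively from a countable base of $B$. It contains a perturbed grid as above for every $\epsilon$.

Finally, each function $h$ in the two lemmas is a maximum of finitely many terms, each the sum of a linear function of $x$ and a Lipschitz function of $\xi$. The corresponding problems are linear programs of the stated form. □

Theorems 3.1 and 4.1 combine as follows.

**Corollary 4.1.** *If $K\ge5$ or $n_1\ge7$, then* (1) *holds for all sufficiently small $\epsilon$. For problems in $\mathcal C(P)$ whose objective depends only on $x_0$, the worst-case order is $\epsilon^{-D}$ for every $K\ge2$ and all dimensions.*

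The second statement uses Remark 3.1(2) for its upper bound.

**Remark 4.1.** (1) A finitely supported measure is laminary, because the closure and openness conditions of [13] are trivial on a finite set. The first claim of Theorem 4.1 thus applies within the setting of [10, Theorem 4.1], whatever method is used to generate the trees.

(2) Lipschitz transition kernels do not help. Let $Z$ be finite. At every node of $P_Z$ of stage $1\le k<K$, give conditional probability $1-\delta$ to a new continuation in which all later coordinates equal one. The new scenarios are at distance at least $\gamma$ from every $B_{\mathbf j}$, so both lemmas hold with the same proofs. Any two transition kernels of the same stage are now within Wasserstein distance $\delta$. There are finitely many nodes, so for small $\delta$ the kernels are Lipschitz on the set of nodes with any prescribed positive constant.

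Convexity entered the upper bound through Helly's theorem. Without it, even the smallest case requires exponentially many scenarios.

**Theorem 4.2.** *Let $K=2$, let all dimensions equal one, and drop convexity from the definition of $\mathcal C(P)$. For every positive integer $N$, there is a finitely supported $P$ such that every $\epsilon$-accurate tree with $\epsilon<1/(48N)$ has at least $2^N$ scenarios.*

*Proof.* Let $p_i=i/(2N)$ for $i=1,\dots,2N$. For each $s\in\{0,1\}^N$, give $P$ a separate stage-1 node with the children $p_{2j-s_j}$, $j=1,\dots,N$. Let $Q$ be $\epsilon$-accurate, and put $\eta=1/(8N)$, so that $6\epsilon<\eta$. Inequality (9) now holds without convexity, and we use it with $L=6$.

Cover $[-1,1]$ by closed intervals $J_1,\dots,J_N$ of length $2/N$. For fixed $s$, let

$$
h=\max_j\{-\operatorname{dist}(x_1,J_j)-|\xi_2-p_{2j-s_j}|\}.
$$

The node indexed by $s$ shows that $r(P,h)\ge0$. Suppose that each stage-1 node of $Q$ has, for some $j$, no child within $\eta$ of $p_{2j-s_j}$. Choosing $x_1$ as the midpoint of that $J_j$ gives $r(Q,h)\le-\eta$, contrary to (9). So some node of $Q$ has children within $\eta$ of all the points $p_{2j-s_j}$.

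Next, for fixed $j$, let

$$
h=\max\{x_1-|\xi_2-p_{2j}|,\ -x_1-|\xi_2-p_{2j-1}|\}.
$$

Under $P$, choose $x_1=2\eta$ if $s_j=1$ and $x_1=-2\eta$ otherwise. This gives $r(P,h)\le-2\eta$, and hence $r(Q,h)<-\eta$. A node of $Q$ with children within $\eta$ of both $p_{2j}$ and $p_{2j-1}$ would force $r(Q,h)\ge-\eta$. Different vectors $s$ therefore require different nodes. □

For convex problems, the exact exponent remains open in the cases where $\bar D_1>D$, all of which have $K\le4$ and $n_1\le6$. By Corollary 4.1, any excess over $D$ in these cases would have to come from the expected cost and not from feasibility alone.
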